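\documentclass{amsart}
\usepackage[authoryear]{natbib}

\begin{document}

\title[A Chinese restaurant process for Markov jump models]
{On the Chinese restaurant process of sequentially ordered Markov jump models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\citet{Chopin2007,Chopin2008} numbers the states of a hidden Markov model as they appear, and asks whether the result is equivalent to a standard Bayesian model. We answer this question in continuous time, with no bound on the number of states, for models specified by smooth, positive and local predictive rates. Local means that the rate between two states depends only on the jumps between them and on the time spent in each, and that the rate of discovery depends only on the time spent in the current state and on the number of states seen. Exactly one family of such rules is equivalent to a standard model. It is a Markov analogue of the Chinese restaurant process: the marginal density of a path is an explicit product, and the prior and the posterior given a path can be simulated exactly. Although neither property is assumed, the underlying process must be reversible, and the number of states seen by time $t$ must be of order $\sqrt t$.
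\end{abstract}

In a continuous-time hidden Markov model, data are collected at given times $t_1<t_2<\cdots$, according to
\[
y_r\,|\,\{s_{t_r}=k\}\sim f(y_r|\xi_k),
\]
where $(s_t)$ is a Markov jump process on a countable set, with rates $Q=(q_{kl})_{k\neq l}$ and finite total rates $\beta_k=\sum_{l\neq k}q_{kl}$. By a \emph{standard model} we mean such a model with an arbitrary prior for $(Q,s_0)$, the $\xi_k$ being i.i.d.\ and independent of $Q$ and $(s_t)$.

Let $\sigma(1),\sigma(2),\ldots$ be the states listed by date of first visit. The \emph{sequentially ordered} process is $z_t=\sigma^{-1}(s_t)$. We write $m_t$ for the number of states seen by time $t$, and $\overline Q=(q_{\sigma(i)\sigma(j)})$. This labelling was proposed by \citet{Chopin2007} for sequential inference on the number of states. Its relation to the standard model is the subject of \citet{Chopin2008}, who also suggests applying it to jump processes. In both papers a bound on the number of states is fixed beforehand.

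One would like to dispense with the bound, and with $Q$ itself, by writing down the law of $(z_t)$ directly. For mixture models this is what the two-parameter Chinese restaurant process does. Its predictive rule is explicit, its weights in order of appearance are generated by stick-breaking \citep{Pitman1996}, and it is characterised by the few counts on which its predictions depend \citep{Zabell1997}. To our knowledge, there has been no counterpart for Markov dependence. Priors with infinitely many states have been built by \citet{Beal2002}, \citet{Teh2006}, \citet{Saeedi2011} and, for reversible chains, \citet{Bacallado2013}. Apart from special cases, their predictive rules involve additional latent variables, even when the path is observed. Explicit rules and characterisations are known when the state space is given in advance \citep{Zabell1995,Rolles2003,Diaconis2006,Zeng2016}; see also \citet{Fortini2017}. We construct the missing counterpart, and show that it is the only one under the two conditions below.

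At a given time, let $T_i$ be the time spent so far by $(z_t)$ in state $i$, and $n_{ij}$ the number of its jumps from $i$ to $j$. Put
\[
N_{ij}=n_{ij}+n_{ji},\qquad \ell_i=\sqrt{2T_i}.
\]

\textbf{Condition 1.} One has $z_0=1$. Given the past, with $z_t=i$ and $m_t=m$, the process jumps to $j\le m$, $j\neq i$, at rate $\lambda_{n_{ij},n_{ji}}(T_i,T_j)$, and to the new state $m+1$ at rate $\gamma_m(T_i)$. The functions $\lambda_{a,b}$ on $(0,\infty)^2$ and $\gamma_m$ on $(0,\infty)$ are strictly positive, for all $a,b\geq0$ and $m\geq1$.

\textbf{Condition 2.} These functions are infinitely differentiable. The integrals
\[
\int_0^u\gamma_m(x)\,dx,\qquad J_b(u,y)=\int_0^u\lambda_{0,b}(x,y)\,dx\quad(b=0,1)
\]
are finite, $J_b$ is continuous in $y$, and $\int_0^\infty\gamma_1(x)\,dx=\infty$.

The conditions on the integrals ensure that a new state is held for a positive time, and that the first state is eventually left. We say that such a rule is \emph{equivalent to a standard model} if its successive states and holding times have the same law as those of the sequentially ordered version of that model. As $(\xi_{\sigma(i)})$ is again i.i.d.\ and independent of $(z_t)$, the two formulations then give the same posterior for $(z_t)$ and $(\xi_{\sigma(i)})$ given the data, whatever the family $f$.

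A \emph{path} $\omega$ is a finite sequence of states with their holding times, the last of which is incomplete. Its density, with respect to the completed holding times, is the product of the rates of its jumps, times the exponential of minus the integrated total rate.

\medskip
\textbf{Theorem 1.} \emph{A rule satisfying Conditions 1 and 2 is equivalent to a standard model if and only if there exist $c>0$ and a probability measure $\mu$ on $[0,\infty)$, with mean $\bar w\in(0,\infty)$, such that its rates are
\begin{equation}\label{eq:rule}
i\to j:\quad\frac{\ell_j}{\ell_i}\,\frac{L_{N_{ij}+1}(\ell_i\ell_j)}{L_{N_{ij}}(\ell_i\ell_j)},
\qquad\qquad
i\to m+1:\quad\frac{c}{\ell_i},
\end{equation}
where $L_n(x)=\int w^ne^{-wx}\mu(dw)$. Every pair $(c,\mu)$ occurs, and has the following properties.}
\begin{enumerate}
\item[(i)] \emph{A path that visits $m$ states and ends in $z$ has density}
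\begin{equation}\label{eq:dens}
p(\omega)=(c/\bar w)^{m-1}\,e^{-c\sum_i\ell_i}\prod_{i\neq z}\frac1{\ell_i}\prod_{i<j\le m}L_{N_{ij}}(\ell_i\ell_j).
\end{equation}
\item[(ii)] \emph{The standard model can be taken on $\{1,2,\ldots\}$, with $s_0=1$, in such a way that $\overline Q$ has the same law as $Q$. Almost surely, $Q$ is irreducible, reversible and positive recurrent.}
\item[(iii)] \emph{If $\vartheta$ is the stationary distribution of $Q$, then $m_t/\sqrt{2t}\to c\sum_i\sqrt{\vartheta_i}<\infty$ almost surely.}
\end{enumerate}
\medskip

For instance, if $\mu$ is the Gamma distribution with shape $\alpha$ and rate $\delta$, the first rate in (\ref{eq:rule}) is
\[
\frac{\ell_j}{\ell_i}\cdot\frac{\alpha+N_{ij}}{\delta+\ell_i\ell_j}.
\]
Thus a separate parameter is learnt for each pair of states, with no auxiliary variable.

The construction rests on ideas from the vertex-reinforced jump process of \citet{Davis2002}. \citet{Sabot2015} proved that, on a finite graph, this process is a mixture of reversible Markov processes after a quadratic time change, and that Gamma conductances turn it into the edge-reinforced random walk. Formally, (\ref{eq:rule}) is its limit on the complete graph with $K\to\infty$ vertices, i.i.d.\ conductances, and initial weights of order $1/K$. Lemma 1 below is known, and the random matrices that we use come from \citet{STZ2017} and \citet{Sabot2019}. The closest characterisation is that of \citet{Zeng2016}, for a fixed graph and rates that depend only on the time spent at the destination. What is new is the model with an unknown infinite state space, its sequential construction and representation, and its uniqueness.

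Section 1 shows that (\ref{eq:rule}) is equivalent to a standard model, and proves (i)--(iii). Section 2 proves the converse. Section 3 gives the posterior distribution and a consistency result. Section 4 comments on the scope of these results.

\section{Bayesian equivalence}

Fix $c$ and $\mu$. While the process is in $i$, one has $d\ell_i=dt/\ell_i$. Also $L_n'=-L_{n+1}$. Hence
\begin{equation}\label{eq:J}
J_b(u,y)=\log L_b(0)-\log L_b(2\sqrt{uy}),
\end{equation}
and (\ref{eq:rule}) satisfies both conditions.

We first compute the density of a path. The rate of discovery integrates to $c\sum_i\ell_i$. Between jumps, the rate attached to a pair $\{i,j\}$ is minus the time derivative of $\log L_{N_{ij}}(\ell_i\ell_j)$, and a jump along the pair contributes $L_{N_{ij}+1}/L_{N_{ij}}$. These terms telescope to the final value of $L_{N_{ij}}(\ell_i\ell_j)$, divided by its value when the later of the two states appeared. That value is $L_1(0)=\bar w$ for the $m-1$ pairs along which a state was discovered, and $L_0(0)=1$ for the others. Finally, each exit from $i$ contributes $1/\ell_i$, which is cancelled at the next entry to $i$. This proves (i).

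We now build the prior. Let $\mathcal H_m$ be the set of symmetric positive definite $m\times m$ matrices $H$ with entries
\[
H_{ii}=\beta_i,\qquad H_{ij}=-W_{ij}\le0\quad(i\neq j).
\]
We set $W_{ii}=0$, and give $\mathcal H_m$ the measure $dH=\prod_id\beta_i\prod_{i<j}\mu(dW_{ij})$. For such a matrix, a standard fact is that $H^{-1}=\sum_{k\ge0}g^k\operatorname{diag}(\beta)^{-1}$, where $g_{ij}=W_{ij}/\beta_i$. In particular $H^{-1}$ has nonnegative entries. With $\mathbf 1$ the vector of ones, define
\[
h=h(H)=cH^{-1}\mathbf 1,\qquad
M(H)=\frac{(c/\bar w)^{m-1}}{(2\pi)^{m/2}\sqrt{\det H}}\exp\Bigl(-\frac c2\sum_ih_i\Bigr).
\]
Both $M$ and $dH$ are invariant under relabelling.

The elements of $\mathcal H_{m+1}$ that extend $H$ are
\begin{equation}\label{eq:ext}
H'=\begin{pmatrix}H&-w\\-w^\top&x+w^\top H^{-1}w\end{pmatrix},\qquad w\in[0,\infty)^m,\quad x>0.
\end{equation}
With $d=c+w^\top h$ and $h'=h(H')$, block elimination gives
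\begin{equation}\label{eq:upd}
\begin{gathered}
\det H'=x\det H,\qquad h'_{m+1}=d/x,\qquad h'_{1:m}=h+(d/x)H^{-1}w,\\
c\sum_ih'_i=c\sum_ih_i+d^2/x.
\end{gathered}
\end{equation}
Consequently,
\begin{equation}\label{eq:levy}
h'_{m+1}\,\frac{M(H')}{M(H)}=\frac c{\bar w}\cdot\frac{d}{\sqrt{2\pi x^3}}\,e^{-d^2/(2x)}.
\end{equation}
The last factor is the density of $d^2/Z^2$, where $Z$ is standard normal.

Define the \emph{growing chain} as the following Markov process on pairs $(H,z)$, with $H\in\mathcal H_m$ and $z\le m$.
\begin{itemize}
\item At rate $W_{zj}h_j/h_z$, it moves to $(H,j)$.
\item At rate $c/h_z$, it creates a state. It draws independently $w_z$ from $w\mu(dw)/\bar w$, the other $w_i$ from $\mu$, and a standard normal $Z$. It sets $x=d^2/Z^2$ in (\ref{eq:ext}), and moves to $(H',m+1)$.
\end{itemize}
Since $Hh=c\mathbf 1$, the total rate is $\beta_z$. Unless stated otherwise, the chain starts with $m=z=1$ and $\beta_1=c^2/Z^2$, which has density $h_1M$.

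Put
\[
\Lambda_\omega(H)=\prod_{i<j}W_{ij}^{N_{ij}}\,e^{-\sum_i\beta_iT_i},\qquad 0^0=1.
\]
Start the chain from $(H,z)$, and multiply the rates along a path, using (\ref{eq:levy}) at each creation. The joint density of a path $\omega$ ending in $z'$, and of the new entries of the matrix $H'$ then in force, is
\begin{equation}\label{eq:master}
\Lambda_\omega(H')\,\frac{h_{z'}(H')M(H')}{h_z(H)M(H)}.
\end{equation}
Under the default start, the joint density of $\omega$ and of the whole matrix is therefore $\Lambda_\omega h_{z'}M$.

To integrate out $\beta$ we use the following result of \citet{STZ2017}, as extended by \citet{Letac2020} and \citet{Sabot2019}. We recall its proof, since it also gives a simulation method.

\medskip
\textbf{Lemma 1.} \emph{Fix $W$, and $\ell,\eta\in(0,\infty)^m$. On $\{\beta:H\in\mathcal H_m\}$, the function
\begin{equation}\label{eq:stz}
\frac{\prod_i\ell_i}{(2\pi)^{m/2}\sqrt{\det H}}\exp\Bigl(\ell^\top\eta-\tfrac12\ell^\top H\ell-\tfrac12\eta^\top H^{-1}\eta\Bigr)
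\end{equation}
is a probability density, under which $E(H^{-1}\eta)=\ell$. The marginal density of $\beta_i$ is
\begin{equation}\label{eq:marg}
\frac{\ell_i}{\sqrt{2\pi\beta_i}}\exp\Bigl\{-\frac{\ell_i^2(\beta_i-r_i)^2}{2\beta_i}\Bigr\},\qquad r_i=\frac{\eta_i+\sum_jW_{ij}\ell_j}{\ell_i}.
\end{equation}
Moreover, $E\{(H^{-1}\eta)_z/\ell_z\,|\,\beta_i\}$ equals $1$ if $z\neq i$, and $r_i/\beta_i$ if $z=i$.}

\begin{proof}
Under (\ref{eq:marg}), $1/\beta_i$ is inverse Gaussian with mean $1/r_i$. This settles $m=1$. For $m>1$, take $i=1$, let $w=(W_{1j})_{j>1}$, and let a subscript $*$ denote deletion of index $1$. Put $S=H_*-ww^\top/\beta_1$ and $\tilde\eta=\eta_*+\eta_1w/\beta_1$. Then $\det H=\beta_1\det S$, and
\[
\ell^\top H\ell=\ell_*^\top S\ell_*+\frac{(\beta_1\ell_1-w^\top\ell_*)^2}{\beta_1},\qquad
\eta^\top H^{-1}\eta=\tilde\eta^\top S^{-1}\tilde\eta+\frac{\eta_1^2}{\beta_1}.
\]
So (\ref{eq:stz}) is the product of (\ref{eq:marg}) and of (\ref{eq:stz}) written for $(S,\ell_*,\tilde\eta)$. Also $(H^{-1}\eta)_*=S^{-1}\tilde\eta$ and $(H^{-1}\eta)_1=(\eta_1+w^\top S^{-1}\tilde\eta)/\beta_1$. All the claims follow by induction.
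\end{proof}

Take $\eta=c\mathbf 1$, and note that $\sum_i\beta_iT_i=\frac12\ell^\top H\ell+\sum_{i<j}W_{ij}\ell_i\ell_j$. Lemma 1 gives
\begin{equation}\label{eq:int}
\int\Lambda_\omega h_zM\,d\beta=(c/\bar w)^{m-1}e^{-c\sum_i\ell_i}\prod_{i\neq z}\frac1{\ell_i}\prod_{i<j}W_{ij}^{N_{ij}}e^{-W_{ij}\ell_i\ell_j}.
\end{equation}
Integrating over $W$ yields (\ref{eq:dens}). Hence the second coordinate of the growing chain follows rule (\ref{eq:rule}).

This is not yet a standard model, because the rates $W_{ij}h_j/h_i$ change at each creation. The next two lemmas allow us to replace them by fixed rates.

\medskip
\textbf{Lemma 2.} \emph{From any starting point, the growing chain almost surely creates infinitely many states, visits every state infinitely often, and does not explode.}

\begin{proof}
Between creations the chain is finite, with positive creation rates. So there are infinitely many creations.

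Fix a state $j$. By (\ref{eq:upd}), $h_j$ never decreases; let $h_j^0>0$ be its first value. Condition on the past at the moment when state $k+1>j$ is about to be created from $z$, and put $B_k=k+\sum_{i\le k}h_i$. Given $(w,Z)$, the following jump leads to $j$ with probability
\[
\frac{w_jh'_j}{c+w^\top h'_{1:k}}.
\]
As $H^{-1}$ is nonnegative, $w^\top H^{-1}w\le(\max_iw_i)\,d/c$. The denominator therefore satisfies
\[
c+w^\top h'_{1:k}=d+\frac{Z^2}{d}\,w^\top H^{-1}w\le c+\sum_iw_i\Bigl(h_i+\frac{Z^2}c\Bigr).
\]
Choose $0<w_-<w_+$ with $\mu[w_-,w_+]>0$. By independence and Markov's inequality, the event
\[
w_j,w_z\in[w_-,w_+],\qquad Z^2\le c,\qquad\sum_{i\neq j,z}w_i(h_i+1)\le2\bar wB_k
\]
has conditional probability at least some $\epsilon>0$, which depends only on $c$ and $\mu$. So the jump that follows the creation leads to $j$ with conditional probability at least
\[
\frac{\epsilon\,w_-h_j^0}{c+(w_++2\bar w)B_k}.
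\]
By (\ref{eq:upd}), $B_k$ has i.i.d.\ increments $1+Z^2/c$. Thus $B_k=O(k)$ almost surely, and these probabilities have an infinite sum. By L\'evy's conditional Borel--Cantelli lemma, $j$ is visited infinitely often. The holding times in $j$ are i.i.d.\ exponential with rate $\beta_j$, which rules out explosion.
\end{proof}

The successive matrices of the growing chain are the corners of an infinite random array $\mathbf H$. For an injection $\tau$ of $\{1,\ldots,m\}$ into the positive integers, let $\mathbf H_\tau=(\mathbf H_{\tau(i)\tau(j)})$.

\medskip
\textbf{Lemma 3.} \emph{For measurable $F\ge0$ on $\mathcal H_m$,}
\[
E\sum_{\tau:\,\tau(1)=1}F(\mathbf H_\tau)=\int_{\mathcal H_m}F\,h_1M\,dH.
\]

\begin{proof}
Fix $K\ge m$, and restrict the sum to the $(K-1)!/(K-m)!$ injections with values at most $K$. Let $\Omega_k$ be the set of paths on $\{1,\ldots,K\}$ that start from $1$, visit every state, and make their first visits to $k+1,\ldots,K$ in this order. For $H\in\mathcal H_K$, put
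\[
I_k(H)=c\,M(H)\int_{\Omega_k}\Lambda_\omega(H)\,d\omega,
\]
where one sums over state sequences and integrates over all holding times, including the last one. Stop the chain when it is about to create state $K+1$. This multiplies (\ref{eq:master}) by $c/h_{z'}$, so the $K\times K$ corner of $\mathbf H$ has density $I_1$.

Write $H_{1:m}$ for the $m\times m$ corner of $H$. Invariance under relabelling gives
\begin{align*}
\int\sum_\tau F(H_\tau)\,I_1\,dH&=\frac1{(K-1)!}\int\sum_\tau F(H_\tau)\,I_K\,dH\\
&=\frac1{(K-m)!}\int F(H_{1:m})\,I_K\,dH=\int F(H_{1:m})\,I_m\,dH.
\end{align*}
By (\ref{eq:master}) again, the last integral equals $\int_{\mathcal H_m}F\,h_1M\,p_K\,dH$. Here $p_K(H)$ is the probability that the growing chain started from $(H,1)$ visits all of $1,\ldots,m$ before it creates state $K+1$. By Lemma 2, $p_K$ increases to $1$, and monotone convergence concludes the proof.
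\end{proof}

We can now define $Q$. Let $W$, $\beta$ and $g_{ij}=W_{ij}/\beta_i$ refer to $\mathbf H$. The \emph{weight} of a finite state sequence is the product of the $g_{ij}$ along it. It is the integral of $\Lambda_\omega$ over the completed holding times, when the last holding time is zero. Put $\psi_1=1$. For $j>1$, let $\psi_j$ be the total weight of the sequences that start from $j$ and stop at their first visit to $1$. Let $\rho=\sum_jg_{1j}\psi_j$ be the total weight of first returns to $1$.

Let $\rho_K$ be the part of $\rho$ that uses only states up to $K$. Then $\beta_1(1-\rho_K)$ is a Schur complement of the $K\times K$ corner of $\mathbf H$, so it is positive. Hence $\rho\le1$. Now group the first returns according to their sequentially ordered versions, and apply Lemma 3 to each group. By (\ref{eq:master}), $E\rho$ is the probability that the growing chain returns to $1$, which is $1$. Therefore $\rho=1$ almost surely.

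The graph $\{W_{ij}>0\}$ is connected, since each state is created along a positive entry. Together with $\rho<\infty$, this gives $0<\psi_j<\infty$ for all $j$. Moreover $\sum_jg_{ij}\psi_j=\psi_i$ for every $i$: for $i>1$ by decomposing on the first step, and for $i=1$ because $\rho=1$. Thus
\begin{equation}\label{eq:Q}
q_{ij}=W_{ij}\,\psi_j/\psi_i
\end{equation}
defines irreducible rates with totals $\beta_i$, reversible with respect to $(\psi_i^2)$. Take the law of this $Q$ as the prior, with $s_0=1$.

Along a path from $1$ to $1$ the factors $\psi$ cancel, so the density of this path given $Q$ is $\Lambda_\omega$. In particular $(s_t)$ returns to $1$ with probability $\rho=1$. It is therefore recurrent, and visits every state. Consider its sequentially ordered path up to the $k$th return to $1$, together with the relabelled entries of $\mathbf H$ on the states visited. By Lemma 3 applied to $F\Lambda_\omega$, this pair has density $\Lambda_\omega h_1M$, exactly as for the growing chain. As $k$ is arbitrary, $((z_t),\mathbf H_\sigma)$ has the same law as the path and the array of the growing chain. This proves the equivalence. Since (\ref{eq:Q}) commutes with relabellings that fix $1$, it also proves that $\overline Q$ has the law of $Q$.

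For positive recurrence, we apply Lemma 3 to the sequences that define $\sum_{j>1}\psi_j$. Give label $2$ to the starting point of such a sequence, and labels $3,4,\ldots$ to its other states, except $1$, as they appear. By (\ref{eq:master}), for any measurable $F\geq0$,
\[
E\Bigl\{F(\beta_1)\sum_{j>1}\psi_j\Bigr\}
=\int_{\mathcal H_2}F(\beta_1)\,h_2M\,P_{(H,2)}(\text{visit }1)\,dH
=\frac c{\bar w}\int_{\mathcal H_1}F(\beta_1)\,M\,d\beta_1.
\]
The second equality uses Lemma 2 and (\ref{eq:levy}). Since $\beta_1$ has density $cM/\beta_1$, we obtain $E(\sum_{j>1}\psi_j\,|\,\beta_1)=\beta_1/\bar w$. So $\sum_j\psi_j<\infty$ almost surely. It follows that $\vartheta_i=\psi_i^2/\sum_j\psi_j^2$ is a stationary distribution, with $\sum_i\sqrt{\vartheta_i}<\infty$. This completes (ii).

Lastly, the counting process $m_t-1$ has the continuous compensator $c\sum_i\ell_i\ge c\sqrt{2t}$. Hence $m_t\sim c\sqrt{2t}\,\sum_i\sqrt{T_i/t}$ almost surely. This sum does not depend on the labels, so we may compute it for $(s_t)$, given $Q$. By the ergodic theorem, $T_i/t\to\vartheta_i$. Under a stationary start, the maximal ergodic inequality gives $P(\sup_tT_i/t>u)\le\vartheta_i/u$, whence $E\sup_t\sqrt{T_i/t}\le2\sqrt{\vartheta_i}$. These suprema are thus almost surely summable, and (iii) follows by dominated convergence. The conclusion holds for $s_0=1$ too, because $\vartheta_1>0$.

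\section{Uniqueness}

Assume now that a rule satisfies Conditions 1 and 2, and is equivalent to a standard model. In that model, a sequentially ordered path with $m$ states has density
\[
E\sum_{\tau:\,\tau(1)=s_0}\ \prod_{i\neq j}q_{\tau(i)\tau(j)}^{n_{ij}}\exp\Bigl(-\sum_i\beta_{\tau(i)}T_i\Bigr).
\]
As a function of $T\in(0,\infty)^m$, this is a Laplace transform which is finite almost everywhere. It is therefore finite and continuous. The density given by the rule is continuous in the holding times by Condition 2, so the two agree everywhere. The log-density is thus a function $\Phi(n,T)$, invariant under relabellings that fix $1$. We use this invariance to define $\Phi$ for arbitrarily labelled paths from $1$.

Let $\partial_k$ denote differentiation in $T_k$, let $e_{ij}$ stand for one jump from $i$ to $j$, and put
\[
R_k(n,T)=\gamma_m(T_k)+\sum_{j\neq k}\lambda_{n_{kj},n_{jk}}(T_k,T_j).
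\]
Consider a path that ends in $i$. By varying its last holding time, or by adding a jump to a visited state $j$ followed by a vanishing holding time, we get
\begin{equation}\label{eq:basic}
\partial_i\Phi(n,T)=-R_i(n,T),\qquad
\Phi(n+e_{ij},T)-\Phi(n,T)=\log\lambda_{n_{ij},n_{ji}}(T_i,T_j).
\end{equation}
The counts among finitely many states other than $1$, and the final state, can be prescribed freely. Indeed, an excursion $1\to i\to j\to1$ raises $n_{ij}$ and no other such count. We use this freedom throughout.

\emph{The gradient of $\Phi$.} For $k\neq i$, add a jump from $i$ to $k$ and apply both parts of (\ref{eq:basic}). This gives $\partial_k\Phi=-R_k-A_{n_{ik},n_{ki}}(T_i,T_k)$, where
\[
A_{a,b}(x,y)=\lambda_{b,a+1}(y,x)-\lambda_{b,a}(y,x)+\partial_y\log\lambda_{a,b}(x,y).
\]
In particular, $\Phi$ is smooth in $T$. A jump from $i$ to a third state $j$ changes neither $R_k$ nor, by (\ref{eq:basic}), $\partial_k\Phi$. Hence
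\[
A_{n_{ik},n_{ki}}(T_i,T_k)=A_{n_{jk},n_{kj}}(T_j,T_k).
\]
So $A_{a,b}(x,y)$ is a function $A(y)$ of $y$ alone, and
\begin{equation}\label{eq:grad}
\partial_k\Phi(n,T)=-R_k(n,T)-A(T_k)\,\mathbf 1\{k\text{ is not the final state}\}.
\end{equation}

Write $U_{a,b}=\lambda_{a,b}(x,y)$ and $V_{a,b}=\lambda_{b,a}(y,x)$ for the two rates of a pair. Then
\begin{align}
\partial_y\log U_{a,b}&=V_{a,b}-V_{a+1,b}+A(y),\label{eq:d1}\\
\partial_x\log V_{a,b}&=U_{a,b}-U_{a,b+1}+A(x),\label{eq:d2}\\
\partial_x\log U_{a,b}&=U_{a,b}-U_{a+1,b}-A(x).\label{eq:d3}
\end{align}
The first two lines restate the definition of $A$. The third comes from differentiating the second part of (\ref{eq:basic}) in $T_i$, and using (\ref{eq:grad}). In addition,
\begin{equation}\label{eq:comm}
\partial_yU_{a,b}=\partial_xV_{a,b},\qquad U_{a,b}V_{a+1,b}=V_{a,b}U_{a,b+1}.
\end{equation}
The first identity is $\partial_j\partial_i\Phi=\partial_i\partial_j\Phi$. For the second, take four distinct states, and use (\ref{eq:basic}) to add the cycles $i\to j\to k\to i$ and $i\to l\to j\to i$ in either order. Substituting (\ref{eq:d1}) and (\ref{eq:d2}) in the first identity, and simplifying with the second, we find
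\begin{equation}\label{eq:rev}
A(y)\,U_{a,b}=A(x)\,V_{a,b}.
\end{equation}

\emph{The effect of new states.} Let a path with $m$ states, ending in $i$, discover a state and stay there for a time $u$. Then
\begin{multline}\label{eq:new}
\Phi\bigl(n+e_{i,m+1},(T,u)\bigr)-\Phi(n,T)\\
=\log\gamma_m(T_i)-\int_0^u\gamma_{m+1}(x)\,dx-J_1(u,T_i)-\sum_{k\neq i}J_0(u,T_k).
\end{multline}
Take $m\ge2$ and $k\neq i$, and let $T_k$ increase from $y_1$ to $y_2$. By (\ref{eq:grad}),
\[
\int_{y_1}^{y_2}\{\gamma_m(y)-\gamma_{m+1}(y)-\lambda_{0,0}(y,u)\}\,dy=J_0(u,y_1)-J_0(u,y_2).
\]
Letting $u\to0$ gives
\begin{equation}\label{eq:zero}
\int_{y_1}^{y_2}(\gamma_m-\gamma_{m+1})\,dy=\lim_{u\to0}\int_{y_1}^{y_2}\lambda_{0,0}(y,u)\,dy.
\end{equation}
The right side is nonnegative and does not depend on $m$. The partial sums of the left side over $m\geq2$ are at most $\int_{y_1}^{y_2}\gamma_2$, because every $\gamma_m$ is positive. So both sides vanish, and $\gamma_m=\gamma_2$ for all $m\ge2$.

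It follows that $A$ is not integrable at $0$. Indeed, (\ref{eq:d1}) gives
\[
\partial_u\log\lambda_{0,0}(y,u)=\lambda_{0,0}(u,y)-\lambda_{0,1}(u,y)+A(u).
\]
If $A$ were integrable at $0$, Condition 2 would imply that $\lambda_{0,0}(y,u)$ has a positive limit as $u\to0$, for each $y$. By Fatou's lemma, the right side of (\ref{eq:zero}) would be positive.

\emph{The rates between visited states.} Since $A$ is not identically zero, (\ref{eq:rev}) shows that it never vanishes, and that $U_{a,b}/V_{a,b}=A(x)/A(y)$. The second identity of (\ref{eq:comm}) becomes $U_{a+1,b}=U_{a,b+1}$. Thus the rates depend on $(a,b)$ only through $a+b$. Subtracting (\ref{eq:d2}) from (\ref{eq:d3}) now gives $A'/A=-2A$, so $1/A(x)=2(x+x_0)$ for some $x_0\ge0$. Non-integrability forces $x_0=0$.

Put $\ell=\sqrt{2x}$ and $\tilde\ell=\sqrt{2y}$. We may write
\[
U_{a,b}=(\tilde\ell/\ell)\,\phi_{a+b},\qquad V_{a,b}=(\ell/\tilde\ell)\,\phi_{a+b}.
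\]
The first identity of (\ref{eq:comm}) reads $\ell\,\partial_\ell\phi_n=\tilde\ell\,\partial_{\tilde\ell}\phi_n$, so $\phi_n$ is a function of the product $\ell\tilde\ell$. Equation (\ref{eq:d3}) becomes
\[
\phi_n'/\phi_n=\phi_n-\phi_{n+1}.
\]
Since $J_b(x,y)=\int_0^{\ell\tilde\ell}\phi_b$, the functions $\phi_0$ and $\phi_1$ are integrable at $0$. Define $L_0(r)=\exp(-\int_0^r\phi_0)$ and $L_{n+1}=\phi_nL_n>0$. By induction, $L_n'=-L_{n+1}$. Hence $L_0$ is completely monotone, with $L_0(0)=1$. By Bernstein's theorem, it is the Laplace transform of a probability measure $\mu$ on $[0,\infty)$. The mean of $\mu$ is $L_1(0+)=L_1(1)\exp\int_0^1\phi_1$, which is positive and finite. This proves the first part of (\ref{eq:rule}).

\emph{The rate of discovery.} Formula (\ref{eq:J}) now applies, and gives $\partial_xJ_1(u,x)=\lambda_{1,0}(x,u)$. Differentiating (\ref{eq:new}) in $T_i=x$, and using (\ref{eq:grad}), we obtain
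\[
\frac{\gamma_m'}{\gamma_m}=\gamma_m-\gamma_{m+1}-\frac1{2x},\qquad m\ge1.
\]
For $m\ge2$ this yields $\gamma_m=c/\ell$, with a common constant $c>0$. For $m=1$, the function $G=1/(\ell\gamma_1)$ satisfies $dG/d\ell=cG-1$. So $G=1/c+Ce^{c\ell}$, and $C\ge0$ by positivity. Since $\int_0^\infty d\ell/G=\int_0^\infty\gamma_1\,dx=\infty$, we must have $C=0$. The proof of Theorem 1 is complete.

\section{Posterior distribution and Frequentist consistency}

We return to the prior of Section 1. All parameters are now labelled in order of appearance.

\medskip
\textbf{Theorem 2.} \emph{Condition on the path up to a time $t>0$, with $m$ states and final state $z$.}
\begin{enumerate}
\item[(i)] \emph{The $W_{ij}$, $i<j\le m$, are independent, with laws proportional to
\[
w^{N_{ij}}e^{-w\ell_i\ell_j}\mu(dw).
\]
Given these, the density of $\beta_{1:m}$ is $h_z/\ell_z$ times (\ref{eq:stz}), with $\eta=c\mathbf 1$. The remaining parameters are those generated by the growing chain from $(H,z)$.}
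\item[(ii)] \emph{Let $\mu$ be a Gamma distribution. Suppose that the path is generated by fixed irreducible rates $Q^0$ on at least two states, reversible with respect to a probability $\vartheta^0$ such that $\sum_i\vartheta^0_i\beta^0_i<\infty$. Then, almost surely, for each pair of states $i\neq j$, the posterior law of $q_{ij}$ converges weakly to the point mass at $q^0_{ij}$ as $t\to\infty$.}
\end{enumerate}

\begin{proof}
Part (i) follows from the joint density $\Lambda_\omega h_zM$, from (\ref{eq:int}), and from the Markov property of the growing chain.

For (ii), the ergodic theorem gives $T_i/t\to\vartheta^0_i$ and $N_{ij}/t\to2\vartheta^0_iq^0_{ij}$. It also gives $m_t/t\to0$. Indeed, for a finite set $D$ of states, $m_t$ is at most $|D|+1$ plus the number of jumps out of states not in $D$, and this number grows at rate $\sum_{i\notin D}\vartheta^0_i\beta^0_i$. Below, limits of parameters are in posterior probability.

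By (i), $W_{ij}$ is Gamma with shape $\alpha+N_{ij}$ and rate $\delta+\ell_i\ell_j$. So it converges to $W^0_{ij}=q^0_{ij}(\vartheta^0_i/\vartheta^0_j)^{1/2}$. Consider $r_i$ in (\ref{eq:marg}). Each term $W_{ij}\ell_j/\ell_i$ converges to $q^0_{ij}$. The terms with $j>k$ have a total posterior mean of at most
\[
\frac{\alpha m_t+\sum_{j>k}N_{ij}}{2T_i}\longrightarrow\sum_{j>k}q^0_{ij},\qquad k\geq i.
\]
Hence $r_i\to\beta^0_i>0$. By Lemma 1, the posterior density of $\beta_i$ given $W$ is (\ref{eq:marg}), multiplied by $r_i/\beta_i$ if $i=z$. Both densities concentrate at $r_i$ as $\ell_i\to\infty$, uniformly for $r_i$ in compact subsets of $(0,\infty)$. So $\beta_i\to\beta^0_i$, and the weight of every fixed state sequence converges to its weight under $(W^0,\beta^0)$.

By (\ref{eq:Q}), a state sequence from $j$ to $i$ has probability $\psi_i/\psi_j$ times its weight. Thus $\psi_j/\psi_i$ is at least the total weight of any finite set of first passages from $j$ to $i$. Under $(W^0,\beta^0)$, recurrence shows that the total weight of all these passages is $(\vartheta^0_j/\vartheta^0_i)^{1/2}$. This number is therefore an asymptotic lower bound for $\psi_j/\psi_i$. Exchanging $i$ and $j$ shows that it is the limit. Then (\ref{eq:Q}) gives $q_{ij}\to q^0_{ij}$.
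\end{proof}

The posterior law of $(W,\beta)$ on the visited states can be sampled exactly, with $O(m^3)$ arithmetic operations. One draws the $W_{ij}$, then eliminates the states one at a time as in the proof of Lemma 1, leaving $z$ to the end. Each pivot is the reciprocal of an inverse Gaussian variable, except the last, which is inverse Gaussian.

Further states can be added without simulating a path. From $(H,z)$, the expected time spent in $i$ before the next creation is $(H^{-1})_{zi}h_i/h_z$. So the next state is created from $i$ with probability $c(H^{-1})_{zi}/h_z$. Drawing $i$, extending the matrix by (\ref{eq:ext}), and repeating with $z=m+1$ is the analogue of stick-breaking for this model.

\section{Discussion and extensions}

Reversibility is not a choice made in the construction. In any standard model equivalent to (\ref{eq:rule}), each $T_i$ tends to infinity, so $\overline q_{ij}$ is the limit of $n_{ij}/T_i$. The law of $\overline Q$ is therefore determined by the rule. Under Conditions 1 and 2, a Bayesian who always allows for one more state must believe that the visited states form a reversible process, and that their number grows like $\sqrt t$. A model without these properties has to give up one of the conditions, for instance by using information about third states, as hierarchical priors do.

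Continuous time is essential. Suppose that, in discrete time, the probability of a move from $i$ to a visited state $j$ were a positive function of $n_{ij}$, $n_{ji}$ and the numbers of visits to $i$ and $j$. After the path $1,2,\ldots,m$, each of the states $2,\ldots,m-2$ would receive the same probability, not depending on $m$. This is impossible for large $m$.

The link with the usual Chinese restaurant process can be made exact. Let $\mu$ be the point mass at $1$, and add jumps from each state to itself at rate one. With $s=\sum_i\ell_i$, the exponent in (\ref{eq:dens}) becomes $-cs-s^2/2$. A Dirichlet integral over the $\ell_i$ then gives the probability of a sequence of $n\geq2$ labels with multiplicities $v_1,\ldots,v_m$:
\[
\frac{c^{m-1}\prod_i(2v_i-3)!!}{\Gamma(2n-m-1)}\int_0^\infty s^{2n-m-2}e^{-cs-s^2/2}\,ds.
\]
This is the Brownian partition of \citet{Pitman2003}, whose mixtures over $c$ include the two-parameter process with discount $1/2$. Markov dependence is obtained by letting $\mu$ be non-degenerate.

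For the hidden model, the joint density of the path and the data is (\ref{eq:dens}) multiplied by one marginal likelihood per visited state. When $\mu$ is a Gamma distribution and the prior for the $\xi_k$ is conjugate, all the parameters are thus integrated out in closed form, and a sequential algorithm only has to carry counts, occupation times and the usual sufficient statistics. Theorem 2(ii) concerns an observed path; we have not proved consistency when only $(y_r)$ is observed. We have also left open the classification of rules that use more statistics than Condition 1 allows, such as the total elapsed time.

\end{document}
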